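# Exact Pareto Frontiers for Constrained 2-Clustering in Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constrained clustering into two groups can be carried out by repeated calls to a 2SAT solver. Davidson, Ravi and Shamis used this approach to obtain exact algorithms and approximation schemes for diameter and separation, and left Pareto optimization open. Objectives that combine criteria need many calls: for the sum of the two diameters, the best bound known to us is the $O(n^3)$ bound of 2004. In this paper we show that the **entire** Pareto frontier of the two diameters and the separation can be computed exactly in deterministic $O(n^{2.688})$ time, under arbitrary 2CNF constraints. Recent preprints on matrix products lower the exponent below $2.625$. The same time suffices to optimize any monotone objective in these criteria, including the sum of diameters. Under must-link and cannot-link constraints, we find the whole trade-off between maximum diameter and separation in optimal $O(n^2)$ time. We also show that computing the three-criteria frontier is at least as hard as Boolean matrix multiplication.

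## 1 Introduction and Motivation

Must-link (ML) and cannot-link (CL) constraints, due to Wagstaff and Cardie [17], let a user require that two points be clustered together or apart. Davidson, Ravi and Shamis [4] observed that, for two clusters, these constraints and bounds on diameter and separation can all be written as clauses with two literals. They optimize either the maximum diameter or the separation with $O(\log n)$ calls to 2SAT, each taking $O(n^2)$ time. Their Theorem 4.1 gives a $(1+\epsilon)$-approximation with $O(\log\log(D_{\max}/D_{\min}))$ calls for fixed $\epsilon$, where $D_{\max}$ and $D_{\min}$ are the extreme distances.

That work and its relatives leave three difficulties.

1. The approximation scheme handles **one criterion at a time**. It also gives up exactness, and its cost depends on the spread of the distances.
2. **Combined objectives are expensive.** For the sum of diameters, Hansen and Jaumard [9] gave an $O(n^3\log n)$ algorithm, which Ramnath [15] improved to $O(n^3)$. For the ratio of diameter to separation, the method of [4] takes $O(n^4\log n)$ time, and Wang and Chen [18] obtain $O(n^3)$ without constraints.
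3. A user who cannot weigh the criteria in advance needs the **Pareto optimal** solutions. Finding them is left as future work in [4].

We address all three. Table 1 summarizes the results. There, $\gamma$ is an exponent for all-pairs bottleneck paths; one may take $\gamma=2.688$ (see Theorem 2.2).

| Problem | Earlier bound | This paper | Our constraints |
|---|---|---|---|
| Frontier of both diameters and separation | Pareto optimization left open [4] | $O(n^\gamma)$ | any 2CNF |
| Sum of diameters | $O(n^3)$ [15] | $O(n^\gamma)$ | any 2CNF |
| Ratio of diameter to separation | $O(n^4\log n)$ [4]; $O(n^3)$ unconstrained [18] | $O(n^2)$ | ML, CL |
| Difference of diameters | $O(n^5)$ unconstrained [9] | $O(n^2\log n)$ | ML, CL |
| Maximum diameter, or separation | $O(n^2\log n)$ [4] | $O(n^2)$ | ML, CL |

Table 1: Running times of exact algorithms for a general distance matrix.

**Contributions.**

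- Our main result, Theorem 4.1, computes the three-criteria frontier exactly in $O(n^\gamma)$ time. To our knowledge, this gives the first truly subcubic algorithm for the sum of two diameters on a general distance matrix, even without constraints.
- In the setting of [4, Theorem 4.1], Theorem 3.1 removes both the error and the dependence on the spread, and treats diameter and separation together. Its running time is optimal.
- Theorem 5.1 shows that the frontier can have $\Omega(n^2)$ points and can encode a Boolean matrix product.

Several ingredients come from earlier work. The spanning tree facts in Section 2.1 are known [2, 5, 9, 13, 19], and the last row of Table 1 follows easily from them. Halving a known sequence of updates while shrinking a graph to the part they touch is a technique from offline dynamic algorithms; see Eppstein [7] and, for reachability, Łącki and Sankowski [12]. The new step is to run such a recursion over two spanning trees at once, on weighted formulas that carry the third criterion exactly.

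## 2 Expressing the Criteria as Weighted CNF Formulas

Let $S=\{s_1,\dots,s_n\}$, $n\ge2$, and let $D$ be a symmetric nonnegative matrix with zero diagonal. We do not assume the triangle inequality. Comparing two distances takes unit time.

As in [4], variable $X_i$ is true when $s_i\in S_1$ and false when $s_i\in S_0$. A **clustering** is an assignment in which $S_0$ and $S_1$ are both nonempty. It is **feasible** if it satisfies a given 2CNF formula $\Psi$, which has $O(n^2)$ distinct clauses. For a pair $e=\{s_i,s_j\}$ we write

$$ML(e)=(\neg X_i\vee X_j)\wedge(X_i\vee\neg X_j),\qquad CL(e)=(X_i\vee X_j)\wedge(\neg X_i\vee\neg X_j).$$

The pair is **cut** if $CL(e)$ holds. The **diameter** $d_c$ is the largest distance within $S_c$, or $0$ if $|S_c|\le1$. We put $\Delta=\max(d_0,d_1)$. The **separation** $\sigma$ is the smallest distance of a cut pair.

A vector of criteria **dominates** another if its diameters are no larger and its separation is no smaller. The **frontier** consists of those vectors of feasible clusterings that are not dominated by a different such vector.

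Call a finite set $C$ of vectors a **candidate set** if every member of $C$ is dominated by the vector of a feasible clustering, and the vector of every feasible clustering is dominated by a member of $C$. Since domination is a partial order, the frontier is then obtained by discarding the members of $C$ that are dominated by other members.

We use two published results. The **implication graph** of a 2CNF formula has the literals as vertices, and arcs $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$ for each clause $(\ell\vee\ell')$. A unit clause is written $(\ell\vee\ell)$. Note that if $\ell$ reaches $\ell'$, then $\neg\ell'$ reaches $\neg\ell$.

**THEOREM 2.1** ([3]). *A 2CNF formula without empty clauses is unsatisfiable if and only if some $X$ and $\neg X$ reach each other in its implication graph. Satisfiability can be decided, and a solution found, in linear time.*

In a digraph with nonnegative arc weights, the **bottleneck value** $W(u,v)$ is the maximum, over paths from $u$ to $v$, of the smallest weight on the path. It is $0$ if there is no path, and $W(u,u)=\infty$. Let $\omega$ be the exponent of matrix multiplication.

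**THEOREM 2.2** ([6]). *For any $\gamma>(3+\omega)/2$, and in particular for $\gamma=2.688$, all bottleneck values of an $N$-vertex digraph can be computed deterministically in $O(N^\gamma)$ time.*

From now on, $\gamma>2$ is any constant for which all bottleneck values can be computed in $O(N^\gamma)$ time. A recent preprint of Uznański [16, Theorem 1.1 and Appendix B], building on the bound $\omega\le 9/4$ [14], gives some $\gamma<21/8$. Our proofs do not depend on these preprints.

### 2.1 Cluster-Level Constraints on Two Spanning Trees

Consider the complete graph on $S$ with weights $D$. Let $e_1,\dots,e_{n-1}$ be the edges of a maximum spanning tree, in nonincreasing order of weight. Let $g_1,\dots,g_{n-1}$ be the edges of a minimum spanning tree, in nondecreasing order. Let $\alpha^*$ be the largest distance between two points joined by an even-length path in the maximum spanning tree, or $0$ if there is no such pair. Put

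$$a_p=\max(\alpha^*,D(e_p))\ \ (p<n),\qquad a_n=\alpha^*,\qquad b_q=D(g_q).$$

All of this is computable in $O(n^2)$ time. The sequence $a_p$ is nonincreasing and $b_q$ is nondecreasing.

**DEFINITION 1.** *Cells.* The **row** of an assignment is the least $p$ such that $e_p$ is not cut, or $n$ if there is none. The **column** of a clustering is the least $q$ such that $g_q$ is cut. Let

$$\Pi(p,q)=\bigwedge_{i<p}CL(e_i)\wedge\bigwedge_{j<q}ML(g_j).$$

The clusterings with row $p$ and column $q$ form **cell** $(p,q)$. They are exactly the solutions of $\Pi(p,q)\wedge ML(e_p)\wedge CL(g_q)$, where $ML(e_n)$ is read as true.

Every clustering lies in exactly one cell. Part (a) of the next lemma is identity (1) of [19], and part (b) goes back to [5].

**LEMMA 2.1.** *(a) An assignment in row $p$ has $\Delta=a_p$. (b) A clustering in column $q$ has $\sigma=b_q$.*

*Proof.* (a) Every edge on the maximum spanning tree path between $s_i$ and $s_j$ has weight at least $D_{ij}$. If the path has positive even length, it forms an odd cycle with $\{s_i,s_j\}$. Some pair on this cycle is uncut, so $\Delta\ge D_{ij}$. Hence $\Delta\ge\alpha^*$, and so $\Delta\ge a_p$.

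Conversely, let $\{s_i,s_j\}$ be uncut. If its tree path is even, then $D_{ij}\le\alpha^*$. If the path is odd, it contains an uncut edge, so $p<n$ and $D_{ij}\le D(e_p)$.

(b) The minimum spanning tree path of a cut pair contains a cut edge of no greater weight. The lightest cut tree edge is $g_q$. $\square$

### 2.2 Weighted Formulas and Their Projections

The trees determine $\Delta$ and $\sigma$, but not the smaller diameter. We record that diameter in clause weights.

**DEFINITION 2.** *Weighted formula.* A weighted formula $F$ is a collection of clauses with at most two literals, each with a weight in $[0,\infty]$. The empty clause is allowed and is always violated. For an assignment $x$, $\mathrm{cost}_F(x)$ is the largest weight of a violated clause, or $0$ if none is violated. An ordinary clause conjoined to $F$ receives weight $\infty$.

**DEFINITION 3.** *Projection.* Let $K$ be a subset of the variables of $F$. A projection of $F$ onto $K$ is a weighted formula $G$ on $K$ such that, for every assignment $y$ of $K$,

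$$\mathrm{cost}_G(y)=\min\{\mathrm{cost}_F(x): x\text{ extends }y\}.$$

**LEMMA 2.2.** *If $F$ has $N$ variables and $O(N^2)$ clauses, then a projection onto any nonempty $K$, with $O(|K|^2)$ clauses, can be computed in $O(N^\gamma)$ time.*

*Proof.* Give each arc of the implication graph the weight of its clause, keeping the heaviest of parallel arcs, and compute the bottleneck values $W$. (Only the order of the weights matters, so $\infty$ can be treated as a largest weight.) Let $\kappa$ be the largest weight of an empty clause of $F$, or $0$ if there is none. Let $G$ consist of

- the clause $(\ell\vee\ell')$ with weight $W(\neg\ell,\ell')$, for all literals $\ell,\ell'$ over $K$;
- the empty clause with weight $\lambda=\max\big(\kappa,\ \max_X\min(W(X,\neg X),W(\neg X,X))\big)$, where $X$ ranges over all variables of $F$.

Fix a finite $t\ge0$, and let $F_t$ consist of the clauses of weight greater than $t$. Then $\mathrm{cost}_F(x)\le t$ exactly when $x$ satisfies $F_t$. Also, $W(\ell,\ell')>t$ exactly when $\ell$ reaches $\ell'$ in the implication graph of $F_t$. By Theorem 2.1, $\mathrm{cost}_G(y)\le t$ is therefore equivalent to the following two conditions together.

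(i) $F_t$ is satisfiable.

(ii) In the implication graph of $F_t$, no literal made true by $y$ reaches a literal made false by $y$.

It suffices to show that these conditions hold exactly when $y$ extends to a solution of $F_t$. They are clearly necessary. For sufficiency we use the standard propagation argument [8].

Let $R$ be the set of literals reachable from those made true by $y$. Suppose $R$ contains both $r$ and $\neg r$, reached from true literals $\ell$ and $\ell'$ respectively. Then $r$ reaches $\neg\ell'$, so $\ell$ reaches $\neg\ell'$, contrary to (ii). Thus $R$ is consistent.

Take a solution of $F_t$ and overwrite it so that all literals of $R$ are true. The result extends $y$. Consider a clause of $F_t$. If the negation of one of its literals lies in $R$, then its other literal lies in $R$, and the clause is satisfied. Otherwise, the literal that satisfied it before is still true. $\square$

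## 3 Exact Optimization Under Instance-Level Constraints

In this section $\Psi$ consists of ML and CL constraints. We check in $O(n^2)$ time that it is satisfiable. We then keep only a spanning forest of its constraint graph, which gives an equivalent formula with fewer than $n$ constraints.

### 3.1 Diameter and Separation Together

Let TEST$(p,q)$ return "Yes" if some clustering satisfies $\Psi\wedge\Pi(p,q)$. This holds exactly when that system is satisfiable and either contains a CL constraint or has a disconnected constraint graph on $S$. The system has $O(n)$ constraints, so a test takes $O(n)$ time. The algorithm is as follows.

1. Start with $p=n$ and $q=1$.
2. While $p\ge1$ and $q\le n-1$: if TEST$(p,q)$ returns "Yes", record $(a_p,b_q)$ and increase $q$ by one; otherwise decrease $p$ by one.
3. Return the undominated recorded pairs.

**THEOREM 3.1.** *Under ML and CL constraints, the following hold.*

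*(a) The frontier of $(\Delta,\sigma)$, with a clustering for each of its points, can be computed in $O(n^2)$ time.*

*(b) A deterministic algorithm that always returns a feasible clustering with $\Delta$ less than twice the optimum must read $\Omega(n^2)$ distances, even on metric inputs.*

**Proof:**

**Part (a):** Increasing $p$ or $q$ only adds constraints. So the largest $p$ that passes the test with $q$, denoted $p(q)$, is nonincreasing in $q$, and the algorithm records $(a_{p(q)},b_q)$ whenever $p(q)$ exists.

A clustering that passes TEST$(p,q)$ has row at least $p$ and column at least $q$. By Lemma 2.1, its vector dominates $(a_p,b_q)$. Conversely, a feasible clustering in cell $(p,q)$ has $p\le p(q)$, so its vector is dominated by a recorded pair. The recorded pairs thus form a candidate set. There are at most $2n$ tests, and each successful one yields a clustering in $O(n)$ time.

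**Part (b):** Use ML constraints to form three groups $P,Q,R$ of $n/3$ points each, and put a CL constraint between $P$ and $Q$. Answer every query with distance 1. After fewer than $n^2/9$ queries, both $R\times P$ and $R\times Q$ contain an unread pair. Give distance 2 to one such pair that the output keeps together. The output has $\Delta=2$, while the optimum is 1. $\square$

The frontier contains an optimum for the maximum diameter, for the separation, for either one subject to a bound on the other, and for the ratio $\Delta/\sigma$ (read as $\infty$ when $\sigma=0$).

### 3.2 Minimizing the Difference Between Diameters

The objective $|d_0-d_1|$ is not monotone. The procedure proposed for it in [4] compares upper bounds on the two diameters, and these need not be attained. We work with attained diameters.

**PROPOSITION 3.1.** *Under ML and CL constraints, a feasible clustering minimizing $|d_0-d_1|$ can be found, if one exists, in $O(n^2\log n)$ time.*

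*Proof.* Consider $\Psi_p=\Psi\wedge\Pi(p,1)$ for $p=1,\dots,n$, stopping if it becomes unsatisfiable. Each component of its constraint graph has two **sides**, one possibly empty. A solution puts opposite sides in different clusters, independently for each component.

Form a graph $\Gamma_p$ on the nonempty sides. It has a loop at each side, and an edge between any two sides that are not opposite. The weight $w(PQ)$ is the largest distance between a point of $P$ and a point of $Q$. Let $\mu_p$ be the largest weight. Call $(e,f)$ a **best pair** if $e$ and $f$ are vertex-disjoint edges, $w(e)=\mu_p$, and $w(f)$ is as large as possible subject to this.

Given a best pair, some solution of $\Psi_p$ puts $e$ in $S_0$ and $f$ in $S_1$. It has $d_0=\mu_p\ge d_1\ge w(f)$.

Conversely, take an optimal clustering, with $d_0\ge d_1$ by symmetry, and let $p$ be its row. It gives disjoint edges of $\Gamma_p$ with weights $d_0$ and $d_1$. Every edge of $\Gamma_p$ lies within one cluster in some solution of $\Psi_p$, so Lemma 2.1(a) gives $\mu_p\le a_p=d_0$, and hence $\mu_p=d_0$. The optimum is therefore the least value of $\mu_p-w(f)$ over all $p$ and their best pairs.

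To find a best pair, fix an edge $h$ of weight $\mu_p$. If a best pair $(e,f)$ has $f$ disjoint from $h$, then $(h,f)$ is also best. If $e$ is disjoint from $h$, then $(h,e)$ is best. Both cases are covered by pairing $h$ with the heaviest edge disjoint from it.

In the remaining case, $e$ contains one end of $h$ and $f$ contains the other. At most two edges at the end belonging to $e$ meet $f$, so $e$ can be taken among the three heaviest edges at that end. The same then holds for $f$. This case is settled in $O(n)$ time.

Keep the edges in a balanced search tree ordered by weight. Finding the heaviest edge disjoint from $h$ skips $O(n)$ edges. Passing from $p$ to $p+1$ merges at most two components and changes $O(n)$ edges, and each new weight is the maximum of at most three old ones. So after $O(n^2\log n)$ initialization, each $p$ costs $O(n\log n)$. $\square$

## 4 Replacing the Calls to 2SAT: The Whole Frontier in Subcubic Time

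**Basic Idea.** Now let $\Psi$ be any 2CNF formula. Within a cell, $\Delta$ and $\sigma$ are fixed, so it remains to minimize each individual diameter there. There are $n(n-1)$ cells, and we cannot afford even one call to 2SAT per row. However, the formulas of the cells in an $m\times m$ block differ only in clauses on $O(m)$ variables. We eliminate all other variables once for the whole block, and then subdivide it.

**Steps of the Algorithm.** For $c\in\{0,1\}$, let $F_c$ consist of $\Psi$ with weight $\infty$ and, for each $i<j$, a clause of weight $D_{ij}$ saying that $s_i$ and $s_j$ are not both in $S_c$. This clause is $(X_i\vee X_j)$ for $c=0$ and $(\neg X_i\vee\neg X_j)$ for $c=1$. The cost of an assignment is thus $d_c$ if it satisfies $\Psi$, and $\infty$ otherwise.

Let $H_c[p,q]$ be the least $d_c$ over the feasible clusterings in cell $(p,q)$, or $\infty$ if there are none. For intervals $I\subseteq\{1,\dots,n\}$ and $J\subseteq\{1,\dots,n-1\}$, let $K(I,J)$ be the set of variables of the endpoints of the edges $e_p$ ($p\in I$, $p<n$) and $g_q$ ($q\in J$). Then $|K(I,J)|\le2|I|+2|J|$.

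1. Compute the two spanning trees and the values $a_p$ and $b_q$.
2. For $c=0,1$, compute $H_c$ by calling FILL$(\{1,\dots,n\},\{1,\dots,n-1\},F_c)$, shown in Figure 1.
3. Let $C$ consist of $(H_0[p,q],\,a_p,\,b_q)$ and $(a_p,\,H_1[p,q],\,b_q)$ for all finite table entries.
4. Return the undominated members of $C$.

---

**Procedure** FILL$(I,J,G)$

1. Compute a projection $G'$ of $G$ onto $K(I,J)$ by Lemma 2.2.
2. **if** $I=\{p\}$ and $J=\{q\}$, find the minimum cost of $G'\wedge ML(e_p)\wedge CL(g_q)$ by trying its at most 16 assignments. Store it as entry $[p,q]$ and **return**.
3. Split each of $I$ and $J$ into two intervals whose sizes differ by at most one. A singleton is left as a single part.
4. **for** each part $I'$ of $I$ and each part $J'$ of $J$, call FILL$(I',J',G'\wedge E)$, where
$$E=\bigwedge_{\min I\le p<\min I'}CL(e_p)\ \wedge\bigwedge_{\min J\le q<\min J'}ML(g_q).$$

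---

Figure 1: Computing the Table of Smallest Diameters

**THEOREM 4.1.** *For every distance matrix $D$ and every 2CNF formula $\Psi$, the following hold.*

*(a) The algorithm returns exactly the frontier of $(d_0,d_1,\sigma)$, which has at most $2n(n-1)$ points.*

*(b) It is deterministic and runs in $O(n^\gamma)$ time.*

*(c) Let $f(d_0,d_1,\sigma)$ be nondecreasing in $d_0$ and $d_1$, with arbitrary dependence on $\sigma$. If a feasible clustering exists, one minimizing $f$ can be found with $O(n^2)$ evaluations of $f$ and $O(n^\gamma)$ further time, including a single call to 2SAT.*

**Proof:**

**Part (a):** We first prove that in every call made while computing $H_c$,

$$G'\text{ is a projection of }F_c\wedge\Pi(\min I,\min J)\text{ onto }K(I,J).\tag{4.1}$$

This holds in the first call, because $\Pi(1,1)$ has no clauses. Suppose it holds for $(I,J)$, and write $\Phi=F_c\wedge\Pi(\min I,\min J)$ and $K=K(I,J)$. Consider a subcall $(I',J')$. Then $K(I',J')\subseteq K$, all variables of $E$ lie in $K$, and

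$$\Phi\wedge E=F_c\wedge\Pi(\min I',\min J').$$

Let $y$ be an assignment of $K(I',J')$. Let $z$ range over its extensions to $K$, and $x$ over assignments of all variables. Since $\mathrm{cost}_E$ depends only on $z$,

$$\min_{z\supseteq y}\mathrm{cost}_{G'\wedge E}(z)
=\min_{z\supseteq y}\max\Big(\mathrm{cost}_E(z),\ \min_{x\supseteq z}\mathrm{cost}_\Phi(x)\Big)
=\min_{x\supseteq y}\mathrm{cost}_{\Phi\wedge E}(x).$$

The left side is the cost of $y$ in the projection computed by the subcall. This proves (4.1).

At a leaf, the variables of $ML(e_p)\wedge CL(g_q)$ lie in $K(\{p\},\{q\})$. The same calculation shows that the stored value is the minimum cost of

$$F_c\wedge\Pi(p,q)\wedge ML(e_p)\wedge CL(g_q).\tag{4.2}$$

By Definition 1, this is $H_c[p,q]$. Note that $CL(g_q)$ forces both clusters to be nonempty.

Next we check that $C$ is a candidate set. By Lemma 2.1, a clustering attaining a finite $H_1[p,q]$ has $d_0\le a_p$, $d_1=H_1[p,q]$ and $\sigma=b_q$. Its vector therefore dominates $(a_p,H_1[p,q],b_q)$. The argument for $H_0$ is symmetric.

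Conversely, a feasible clustering in cell $(p,q)$ has $\sigma=b_q$, and one of its diameters equals $a_p$. If $d_0=a_p$, its vector is dominated by $(a_p,H_1[p,q],b_q)$. If $d_1=a_p$, it is dominated by $(H_0[p,q],a_p,b_q)$. So $C$ is a candidate set, and $|C|\le2n(n-1)$.

**Part (b):** The recursion has depth $\lceil\log_2n\rceil$. At depth $h$ there are at most $4^h$ calls, with intervals of size at most $\lceil n/2^h\rceil$. The first call receives $n$ variables, and every other call receives a formula on its parent's set $K(I,J)$. So a call at depth $h$ receives $O(n/2^h)$ variables and $O((n/2^h)^2)$ clauses. By Lemma 2.2, the total time is

$$\sum_{h=0}^{\lceil\log_2n\rceil}4^h\cdot O\big((n/2^h)^\gamma\big)=O\Big(n^\gamma\sum_{h\ge0}2^{(2-\gamma)h}\Big)=O(n^\gamma),$$

since $\gamma>2$. Steps 1 and 3 take $O(n^2)$ time. The undominated members of a set of $M$ vectors in three dimensions can be found in $O(M\log M)$ time [11], so Step 4 takes $O(n^2\log n)$.

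**Part (c):** Both dominations in Part (a) preserve $\sigma$ exactly. Hence the minimum of $f$ over $C$ equals its minimum over feasible clusterings. Choose a minimizing member of $C$, arising from $H_c[p,q]$, say. Call 2SAT on the clauses of (4.2) whose weight exceeds $H_c[p,q]$. The solution is a feasible clustering that dominates the chosen member and has the same separation, so it is optimal. $\square$

Taking $f=d_0+d_1$ gives the bound for the sum of diameters. The same 2SAT call recovers a clustering for any chosen frontier point in $O(n^2)$ time.

**Modifications for Other Settings.** If only $\Delta$ and $\sigma$ matter, we need only know which cells contain feasible clusterings. We may then run FILL on $\Psi$ alone. All weights are $0$ or $\infty$, so transitive closure replaces bottleneck paths, and the time is $O(n^{\omega+\epsilon})$ for any fixed $\epsilon>0$. The dimension-level constraints of [4] need no modification, since they are 2CNF clauses and can be included in $\Psi$.

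## 5 Hardness Results

In view of Theorem 3.1, one may ask whether the problems of Section 4 can also be solved in quadratic time, or without matrix multiplication. We give two reductions. Both activate one part of the instance at a time, as do lower bounds for dynamic problems [1].

A vertex of a graph is **simplicial** if its neighbors form a clique. For dense graphs, the fastest algorithms known to us for detecting such a vertex use matrix multiplication; see [10].

**THEOREM 5.1.** *The following hold even for metric distances and ML and CL constraints.*

*(a) The Boolean product of two $m\times m$ matrices reduces in $O(m^2)$ time to computing the frontier of $(d_0,d_1,\sigma)$ for $12m$ points.*

*(b) That frontier can have at least $m^2$ points.*

*(c) Detecting a simplicial vertex in an $m$-vertex graph reduces in $O(m^2)$ time to minimizing $d_0+d_1$ for $5m+2$ points.*

**Proof:** In both constructions, the CL constraints force at least two points into each cluster. Adding $D_{\max}$ to all off-diagonal distances therefore shifts every criterion by $D_{\max}$, and it produces a metric. So we may ignore the triangle inequality.

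**Part (a):** Let $A$ and $B$ be the matrices. Make two copies, marked $+$ and $-$, of the points $x_k,y_i,u_i,z_j,z'_j,w_j$, where $1\le i,j,k\le m$. Impose $CL(x_k^+,x_k^-)$, and impose $CL(z'_j,w_j)$ in each copy. Within each copy set

$$D(z_j,z'_j)=j,\qquad D(u_i,w_j)=m+i+j,\qquad D(y_i,u_i)=4m+1-i,$$

$$D(x_k,y_i)=3m\ \text{ if }A_{ik}=1,\qquad D(x_k,z_j)=3m\ \text{ if }B_{kj}=1.$$

All other distances are $m+1$.

Call a feasible clustering **$(i,j)$-good** if $d_0\le4m-i$ and $\sigma\ge j+1$. Equivalently, in each copy, $y_{i'}$ and $u_{i'}$ are not both in $S_0$ for $i'\le i$, and $z_{j'}$ and $z'_{j'}$ are together for $j'\le j$. Let $h(i,j)$ be the least $d_1$ of such a clustering. We claim that

$$h(i,j)=m+i+j\ \text{ if }(AB)_{ij}=1,\qquad h(i,j)<m+i+j\ \text{ otherwise}.\tag{5.1}$$

Consider the following clustering.

- All points $y_{i'}$ and $z_{j'}$ are in $S_0$.
- $u_{i'}\in S_1$ exactly when $i'\le i$, and $w_{j'}\in S_1$ exactly when $j'\le j$.
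- $x_k^+\in S_1$ exactly when $A_{ik}=1$.
- The CL constraints place the remaining points.

It is $(i,j)$-good and has $d_1=m+i+j$.

Suppose $(AB)_{ij}=0$. In copy $+$, move $z_j$ and $z'_j$ to $S_1$ and $w_j$ to $S_0$. In copy $-$, move $y_i$ to $S_1$ and $u_i$ to $S_0$. The clustering remains good. If $x_k^+\in S_1$, then $A_{ik}=1$ and so $B_{kj}=0$. If $x_k^-\in S_1$, then $A_{ik}=0$. Thus all distances within $S_1$ that involve a point $x_k$ equal $m+1$. In neither copy does $S_1$ contain both $u_i$ and $w_j$, or both $y_i$ and $u_i$. Hence $d_1\le m+i+j-1$.

Now suppose $A_{ik}=B_{kj}=1$, and that some good clustering has $d_1<m+i+j\le3m$. In one copy, $x_k\in S_1$, and so $y_i,z_j\in S_0$ there. Goodness gives $u_i\in S_1$ and $z'_j\in S_0$, whence $w_j\in S_1$. Then $d_1\ge m+i+j$, a contradiction. This proves (5.1).

The frontier has $O(m^2)$ points, with integer coordinates of size $O(m)$. All values $h(i,j)$ can be read from it in $O(m^2)$ time by taking running minima over a table indexed by $(d_0,\sigma)$. By (5.1), they determine $AB$.

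**Part (b):** Let all entries of $A$ and $B$ be 1. For each $(i,j)$, choose a frontier point that is $(i,j)$-good and attains $h(i,j)$. A point chosen for both $(i,j)$ and $(i',j')$ is good for their coordinatewise maximum. Then (5.1) gives

$$i+j=i'+j'\ge\max(i,i')+\max(j,j'),$$

so $(i,j)=(i',j')$. The $m^2$ chosen points are therefore distinct.

**Part (c):** Let the vertices be $1,\dots,m$, with neighborhoods $N(v)$. Create points $z,z'$ and, for each $v$, points $u_v,y_v,y'_v,x_v,x'_v$. Impose $ML(z,z')$, $CL(y_v,y'_v)$ and $CL(x_v,x'_v)$. Set

$$D(z,u_v)=2m+2-v,\qquad D(u_v,y_v)=v+1.$$

Give distance $m+1$ to $\{z,z'\}$, to $\{y'_v,x'_a\}$ for $a\in N(v)$, and to $\{x_a,x_b\}$ for distinct nonadjacent $a,b$. All other distances are 1. We show that $d_0+d_1\le2m+1$ is achievable exactly when there is a simplicial vertex.

Suppose it is achieved. By symmetry, let $z,z'\in S_0$. Then $d_0\ge m+1$, so $v=d_1$ lies in $\{1,\dots,m\}$ and $d_0\le2m+1-v$. This forces, in turn, $u_v\in S_1$, $y_v\in S_0$ and $y'_v\in S_1$. For each $a\in N(v)$, it then forces $x'_a\in S_0$ and $x_a\in S_1$. Since $d_1\le m$, the set $N(v)$ is a clique.

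Conversely, if $v$ is simplicial, take

$$S_1=\{u_a:a\le v\}\cup\{y_a:a\ne v\}\cup\{y'_v\}\cup\{x_a:a\in N(v)\}\cup\{x'_a:a\notin N(v)\}.$$

This clustering is feasible, with $d_1\le v$ and $d_0\le2m+1-v$. $\square$

## 6 Conclusions and Future Work

We have shown that every optimal trade-off among the two diameters and the separation can be found in $O(n^\gamma)$ time, under any 2CNF constraints. For the objectives and constraints of the approximation schemes in [4], exact answers take optimal quadratic time.

The subcubic bounds are asymptotic, since they rely on fast matrix multiplication. With the Floyd–Warshall algorithm in Lemma 2.2, our method is elementary and finds the whole frontier in $O(n^3)$ time.

Two questions remain open. First, the complexity of the frontier lies between those of Boolean matrix multiplication and all-pairs bottleneck paths, and we have not closed this gap. Second, we do not know whether the sum of diameters alone can be minimized faster than the frontier can be computed.
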